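# The cube-root limit of the sample modile: a short proof by Skorokhod embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modile of Yu, Jiang and Ng (2023) extends the mode in the way that quantiles and expectiles extend the median and the mean. Their main theorem says that the error of the sample modile, multiplied by $n^{1/3}$, has a scaled Chernoff distribution in the limit. This paper gives a short proof for every level and every pair of window widths. It assumes a unique modile, a density that is continuously differentiable near the two ends of its window, nonzero curvature of the risk, and a minimal risk strictly below the limits of the risk at infinity. Given the other conditions, the last one is shown to be necessary. The proof compares the empirical criterion directly with a Brownian motion minus a parabola. It needs no preliminary rate of convergence, empirical-process maximal inequality, functional central limit theorem or argmax continuous mapping theorem.

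## 1. Introduction

Quantiles (Koenker and Bassett, 1978) and expectiles (Newey and Powell, 1987) are both defined through asymmetric losses. For a random variable $Y$ and a level $\tau\in(0,1)$, they minimise
$$
E\{|\tau-I(Y\le\theta)|\,|Y-\theta|^p\}
$$
with $p=1$ and $p=2$, respectively. Yu, Jiang and Ng (2023) use a 0-1 loss instead. For fixed $h_1,h_2>0$, their $\tau$th *modile* is
$$
\nu_\tau=\arg\min_{\theta\in\mathbb R}\{\tau P(Y>\theta+h_2)+(1-\tau)P(Y<\theta-h_1)\}. \tag{1.1}
$$
Their main result, Theorem 2 of that paper, is the limit law of the sample modile. The case $\tau=1/2$, $h_1=h_2$ goes back to Chernoff (1964). Their argument identifies the limit from the local mean and variance of the criterion, but does not justify the convergence of the maximisers.

The standard complete argument for such limits is that of Kim and Pollard (1990); see also van der Vaart and Wellner (1996, Section 3.2) and Sen (2026, Example 12.7). After consistency, it has three stages. A maximal inequality and a decomposition into shells give the rate $n^{-1/3}$. A functional central limit theorem gives convergence of the rescaled criterion on compact sets. An argmax theorem then combines the two.

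A second route, used for monotone densities by Groeneboom (1985), starts from the much deeper strong approximation of Komlós, Major and Tusnády (1975). Related weighted approximations with rates are given by Csörgő et al. (1986) and, for increments at a fixed point, by Necir (2026).

This paper also uses a coupling, but needs no rate for it. The rescaled criterion has a parabolic drift, so an error of $o_P(1)(1+t^2)$ moves its maximiser by only $o_P(1)$. Skorokhod embedding and the law of large numbers give this accuracy on *every* shrinking neighbourhood of the modile, however slowly it shrinks. Consistency is therefore all we need to know about the estimator in advance.

The ingredients are classical. Poisson approximation of a sample on a set of small probability is treated in Reiss (1993). Lemma 1 adapts the embedding proof of Donsker's theorem (see Breiman, 1968) to a weighted norm, and weighted invariance principles on the half-line go back to Müller (1968). The contribution here is to combine them into a proof that bypasses the three stages above.

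Section 2 states the conditions and their immediate consequences. Section 3 gives the limit theorem and shows that its separation condition is necessary. Section 4 is a brief discussion, and the proofs are in the Appendix.

## 2. The modile and its basic properties

Let $Y$ have distribution function $F$ and density $f$. The risk in (1.1) equals $\tau-M(\theta)$, where
$$
M(\theta)=\tau F(\theta+h_2)-(1-\tau)F(\theta-h_1). \tag{2.1}
$$
The function $M$ is continuous, with limits $0$ at $-\infty$ and $2\tau-1$ at $+\infty$. We use three conditions.

**(C1)** $M$ has exactly one maximiser $\nu=\nu_\tau$.

**(C2)** $f$ is continuously differentiable near $x_1=\nu-h_1$ and $x_2=\nu+h_2$, and $M''(\nu)=\tau f'(x_2)-(1-\tau)f'(x_1)\ne0$.

**(C3)** $M(\nu)>\max(0,2\tau-1)$.

Yu, Jiang and Ng list only continuous differentiability of $f$. Their statement presupposes (C1) and $M''(\nu)\neq0$, since it is centred at $\nu_\tau$ and divides by $M''(\nu)^2$. Under (C1) we always have $M(\nu)\ge\max(0,2\tau-1)$, so (C3) excludes only equality. Theorem 2 below shows that their conclusion is false in the case of equality.

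Under (C1) and (C2), the equation $M'(\nu)=0$ reads $\tau f(x_2)=(1-\tau)f(x_1)$. Both sides are positive. Otherwise $x_1$ and $x_2$ would both minimise $f$, which would force $M''(\nu)=0$. Writing $w_1=\tau-1$ and $w_2=\tau$, we obtain
$$
\kappa:=-\tfrac12M''(\nu)>0,\qquad \sigma^2:=w_1^2f(x_1)+w_2^2f(x_2)=\tau f(x_2)>0. \tag{2.2}
$$

Two examples illustrate the conditions.

(1) If $Y$ is normal, then $\log\{f(\theta+h_2)/f(\theta-h_1)\}$ is linear in $\theta$ with negative slope. Hence $M'$ has a single zero, which is simple, and changes sign there from positive to negative. Conditions (C1)–(C3) hold for all $\tau,h_1,h_2$.

(2) Let $Y$ be standard Cauchy and $h_1=h_2=1$. The ratio $F(\theta+1)/F(\theta-1)$ exceeds $1$ and tends to $1$ at $\pm\infty$, so it attains a maximum $\rho>1$. For $\tau=1/(1+\rho)$ we have $\max M=0$, and (C3) fails. Here $M'$ is a smooth positive function times the concave quadratic
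$$
1+(\theta-1)^2-\rho\{1+(\theta+1)^2\}.
$$
Since $M$ attains its maximum, it is not strictly decreasing, so this quadratic has two simple roots. The larger root is the only local maximiser of $M$. Thus (C1) and (C2) hold.

**Remark 1.** Definition (1.1) is equation (2.2) of Yu, Jiang and Ng, on which their estimator and limit theorem are based. Their equation (2.1) is in general a different problem when $\tau\neq1/2$, and is not used here.

## 3. Asymptotic property of the sample modile

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with empirical distribution function $F_n$. The sample modile $\hat\nu_\tau$ is any measurable choice of maximiser of the step function
$$
M_n(\theta)=\tau F_n(\theta+h_2)-(1-\tau)F_n(\theta-h_1),\qquad\theta\in\mathbb R. \tag{3.1}
$$

**Theorem 1.** *Let $\tau\in(0,1)$ and $h_1,h_2>0$. Under* (C1)–(C3),
$$
n^{1/3}(\hat\nu_\tau-\nu_\tau)\xrightarrow{d}
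\left[\frac{4\tau f(\nu_\tau+h_2)}{\{\tau f'(\nu_\tau+h_2)-(1-\tau)f'(\nu_\tau-h_1)\}^2}\right]^{1/3}\hat z,
$$
*where $\hat z$ is the almost surely unique maximiser of $W(z)-z^2$, and $W$ is a standard two-sided Brownian motion with $W(0)=0$.*

**Theorem 2.** *If* (C1) *and* (C2) *hold and* (C3) *fails, then $n^{1/3}(\hat\nu_\tau-\nu_\tau)$ is not bounded in probability.*

Theorem 1 therefore proves the assertion of Yu, Jiang and Ng in every case in which it is meaningful and true. Example (2) shows that the exceptional case occurs even for a smooth unimodal density.

## 4. Discussion

The simplification comes from measuring errors against the weight $1+t^2$. Convergence on compact sets says nothing about distant maximisers, which is why the standard proof needs a separate rate theorem. The weighted estimate (A.4) below controls near and distant points together, and the rate $n^{-1/3}$ follows from the limit law. The estimate is easy to prove because Brownian paths grow more slowly than the weight. The argument uses the ordering of the real line, and we make no claim about multivariate modiles.

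## Appendix A. Proof of main results

We use the strong law of large numbers, the Glivenko–Cantelli theorem, basic properties of Brownian motion, and the following two facts. The proof of Theorem 2 also uses the ordinary central limit theorem.

**(F1)** *Skorokhod embedding* (Billingsley, 1995, Theorem 37.7). A random walk whose i.i.d. steps have mean $0$ and variance $1$ can be realised as $(B(T_k))_{k\ge0}$. Here $B$ is a standard Brownian motion, $T_0=0$, and the differences $T_{k+1}-T_k$ are nonnegative and i.i.d. with mean $1$.

**(F2)** The total variation distance between the Binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ (Barbour and Hall, 1984, Theorem 1).

Throughout, $r=n^{1/3}$. If $B$ is a standard two-sided Brownian motion, so is $B^{(n)}(t)=r^{-1}B(r^2t)$. For a unit-rate Poisson process on $\mathbb R$, let $N(s)$ be the number of points in $(0,s]$ when $s\ge0$, and minus the number in $(s,0]$ when $s<0$.

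**Lemma 1.** *The processes $N$ and $B$ can be defined on one probability space so that the following holds. Let $a>0$, let $J_n$ be nonrandom intervals, and let $s_n$ be nonrandom continuous functions with $s_n(t)=\{a+o(1)\}t$ uniformly on $J_n$. Then*
$$
\sup_{t\in J_n}\frac{|r^{-1}N(r^2s_n(t))-rs_n(t)-B^{(n)}(at)|}{1+t^2}\xrightarrow{P}0. \tag{A.1}
$$

**Proof.** Apply (F1) to the two independent halves of the walk $N(k)-k$, $k\in\mathbb Z$. Given these counts, place the Poisson points independently and uniformly in each unit interval. By the strong law,
$$
N(k)-k=B(T_k)\quad(k\in\mathbb Z),\qquad T_k/k\to1\ \text{ a.s. as }|k|\to\infty.
$$
Since $N$ is nondecreasing, for $k=\lfloor s\rfloor$ we have
$$
B(T_k)-1\le N(s)-s\le B(T_{k+1})+1.
$$
Taking $s=r^2s_n(t)$, the numerator in (A.1) is at most
$$
r^{-1}+\max_{i\in\{k,k+1\}}|B^{(n)}(r^{-2}T_i)-B^{(n)}(at)|.
$$

For these two indices, $|r^{-2}i-at|\le o(1)(1+|t|)$ uniformly on $J_n$. Fix $\varepsilon\in(0,1)$. There is an a.s. finite $C$ such that $|T_i-i|\le\varepsilon|i|/(2a)+C$ for all $i\in\mathbb Z$. Hence, almost surely, for all large $n$ and all $t\in J_n$,
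$$
|r^{-2}T_i-at|\le\varepsilon(1+|t|),\qquad i\in\{k,k+1\}.
$$
With probability tending to one, the supremum in (A.1) is therefore at most $r^{-1}+\omega(B^{(n)},\varepsilon)$, where
$$
\omega(b,\varepsilon)=\sup\left\{\frac{|b(v)-b(at)|}{1+t^2}:\ t,v\in\mathbb R,\ |v-at|\le\varepsilon(1+|t|)\right\}.
$$

Now $\omega(B^{(n)},\varepsilon)$ has the same law as $\omega(B,\varepsilon)$, so it suffices to show that $\omega(B,\varepsilon)\to0$ a.s. as $\varepsilon\downarrow0$. Since $B(v)/v\to0$ as $|v|\to\infty$, the ratio in the definition is $O(1/|t|)$ for large $|t|$, uniformly in $\varepsilon<1$. For bounded $t$, it tends to zero uniformly because $B$ is uniformly continuous on compact sets. ∎

The next lemma only confirms that $\hat z$ is well defined. It is known (Kim and Pollard, 1990, Lemma 2.6). We include a proof by linear perturbation, an idea found in Pimentel (2014).

**Lemma 2.** *Almost surely, $W(z)-z^2$ has exactly one maximiser.*

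**Proof.** Since $W(t)/t\to0$ as $|t|\to\infty$, the maximum $\phi(x)=\max_t\{W(t)-t^2+2xt\}$ is attained for every $x$. The function $\phi$ is convex, and each maximiser $t$ gives a subgradient $2t$ at $x$. So the maximiser is unique wherever $\phi$ is differentiable, which is at all but countably many $x$. By Fubini's theorem, there is a fixed $x$ at which it is a.s. unique. Substituting $t=x+z$ shows that $W(x+z)-W(x)-z^2$ a.s. has a unique maximiser. This process has the law of $W(z)-z^2$. ∎

**Proof of Theorem 1.** The variable $\hat t_n=r(\hat\nu_\tau-\nu)$ maximises
$$
Z_n(t)=r^2\{M_n(\nu+t/r)-M_n(\nu)\}.
$$

*Step 1: approximating the criterion.* This step uses only (C1) and (C2). Take any positive sequence $\delta_n\to0$, and put
$$
J_n=[-r\delta_n,r\delta_n],\qquad s_{nj}(t)=r\{F(x_j+t/r)-F(x_j)\},\quad j=1,2.
$$
By Taylor's theorem, uniformly on $J_n$,
$$
\begin{aligned}
s_{nj}(t)&=\{f(x_j)+o(1)\}t,\\
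r\sum_{j=1}^2w_js_{nj}(t)&=r^2\{M(\nu+t/r)-M(\nu)\}=-\{\kappa+o(1)\}t^2.
\end{aligned} \tag{A.2}
$$

For large $n$ the two intervals $[x_j-\delta_n,x_j+\delta_n]$ are disjoint. Their union $A_n$ has probability $p_n\to0$. Compare the sample points in $A_n$ with a Poisson process of intensity $nf$ on $A_n$. The numbers of points are Binomial$(n,p_n)$ and Poisson$(np_n)$, respectively. Given their number, the points in both cases are i.i.d. with density $f/p_n$ on $A_n$. By (F2), the two configurations can be made equal with probability at least $1-p_n$.

Let $(N_1,B_1)$ and $(N_2,B_2)$ be independent copies of the pair in Lemma 1. The Poisson process on $A_n$ can be represented by the signed counts $N_j(n\{F(x_j+u)-F(x_j)\})$, $|u|\le\delta_n$. Enlarging the probability space, we may thus realise the sample for each $n$ so that, with probability at least $1-p_n$,
$$
Z_n(t)=r^{-1}\sum_{j=1}^2w_jN_j(r^2s_{nj}(t))\qquad\text{for all }t\in J_n. \tag{A.3}
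$$
Define
$$
G_n(t)=\sum_{j=1}^2w_jB_j^{(n)}(f(x_j)t)-\kappa t^2.
$$
Lemma 1, (A.2) and (A.3) give
$$
\Delta_n:=\sup_{t\in J_n}\frac{|Z_n(t)-G_n(t)|}{1+t^2}\xrightarrow{P}0. \tag{A.4}
$$

By (2.2), $G_n$ has the law of $\sigma W(t)-\kappa t^2$ for every $n$. Put $c=(\sigma/\kappa)^{2/3}$, which is the constant in the theorem. By Brownian scaling, the process $G_n(cz)$ has the law of $\sigma\sqrt c\,\{W(z)-z^2\}$. By Lemma 2, $G_n$ has an a.s. unique maximiser $t_n$, and $t_n$ has the law of $c\hat z$. It remains to show that $\hat t_n-t_n\to0$ in probability.

*Step 2: comparing the maximisers.* By the Glivenko–Cantelli theorem,
$$
0\le M(\nu)-M(\hat\nu_\tau)\le2\sup_y|F_n(y)-F(y)|\xrightarrow{P}0.
$$
By continuity, (C1) and (C3), the supremum of $M$ outside any neighbourhood of $\nu$ is less than $M(\nu)$. Hence $\hat\nu_\tau\to\nu$ in probability. In Step 1 we can therefore let $\delta_n\to0$ so slowly that $P(|\hat\nu_\tau-\nu|>\delta_n)\to0$ and $r\delta_n\to\infty$.

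With probability tending to one, both $\hat t_n$ and $t_n$ then lie in $J_n$. On that event, $Z_n(\hat t_n)\ge Z_n(t_n)$ implies
$$
G_n(t_n)-G_n(\hat t_n)\le\Delta_n(2+t_n^2+\hat t_n^{\,2}). \tag{A.5}
$$
Fix $\varepsilon>0$ and set
$$
\gamma_n=\inf_{|t-t_n|\ge\varepsilon}\frac{G_n(t_n)-G_n(t)}{2+t_n^2+t^2}.
$$
The ratio is continuous and positive on this closed set, and tends to $\kappa>0$ as $|t|\to\infty$. So $\gamma_n>0$ a.s. Moreover, the law of $\gamma_n$ does not depend on $n$. By (A.4) and (A.5),
$$
P(|\hat t_n-t_n|\ge\varepsilon)\le P(\gamma_n\le\Delta_n)+o(1)\to0.
$$
Hence $\hat t_n\xrightarrow{d}c\hat z$. ∎

**Proof of Theorem 2.** Suppose that $\hat t_n=O_P(1)$, and apply Step 1 with $\delta_n=r^{-1/2}$. With probability tending to one,
$$
Z_n(\hat t_n)\le\max_tG_n(t)+\Delta_n(1+\hat t_n^{\,2})=O_P(1). \tag{A.6}
$$
The function $M_n$ equals $0$ far to the left and $2\tau-1$ far to the right. Since (C3) fails, $M_n(\hat\nu_\tau)\ge\max(0,2\tau-1)=M(\nu)$, and so
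$$
Z_n(\hat t_n)\ge n^{1/6}\cdot\sqrt n\,\{M(\nu)-M_n(\nu)\}. \tag{A.7}
$$
Here $M_n(\nu)$ is an average of bounded i.i.d. variables with mean $M(\nu)$. They take each of the values $0$ and $\tau$ with positive probability, because $f$ is positive near $x_2$. By the central limit theorem, the right side of (A.7) exceeds any fixed constant with probability tending to $1/2$. This contradicts (A.6). ∎
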